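\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Changing a few variables at a time with an Order Oracle: The attainable accuracy in convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Changing a few variables at a time with an Order Oracle}
\institute{}
\maketitle

\begin{abstract}
An Order Oracle names the better of two points and may err when their values differ by at most $\Delta$. Coordinate descent and Nesterov's dichotomy only show it points that differ in one coordinate. We ask how accurately a convex function of $d\geq2$ variables can be minimized under this restriction, by any method and with any number of comparisons. For a minimizer in a cube of side $R$, the answer up to absolute constants is $d^{3/4}\sqrt{MR\Delta}$ for $M$-Lipschitz functions, and $d\min\{(LR^2\Delta^2)^{1/3},\Delta\sqrt{L/\mu}\}$ for $L$-smooth, $\mu$-strongly convex functions with $0\leq\mu\leq L/3$. The earlier guarantees in the smooth case were of order $\sqrt\Delta$ and $d\Delta L/\mu$. If $k\leq d/2$ coordinates may change at once, the same formulas hold with $\Delta/k$ in place of $\Delta$, up to a power of $\log d$. In general dimension the upper bounds are information-theoretic. For smooth functions on a square, an explicit method attains them with $O(\log^2(1/\Delta))$ comparisons.
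\end{abstract}

\section{Introduction}

Some objective functions can only be judged by a person, who can tell which of two options is better but cannot give a number. When the options are almost equally good, the answer is unreliable. The Order Oracle with noise $\Delta$ \cite{lobanov} models this situation. A natural way to question such a person is to change one parameter and keep the others fixed. Chervonenkis et al.\ (2024) \cite{source} tuned a drink in this way: their version of Nesterov's dichotomy \cite{pasechnyuk} compares two drinks that differ in sweetness or in acidity, never in both. How much accuracy does this way of asking cost?

Without the restriction, noise is cheap. Comparing all pairs of a fine grid gives an error of about $2\Delta$, see Ajtai et al.\ (2016) \cite{ajtai}. With the restriction, the known guarantees are much weaker. Jamieson et al.\ (2012) \cite{jamieson} combined coordinate descent with a line search based on comparisons. Lobanov et al.\ (2024) \cite[Theorems 3.2 and 3.3]{lobanov} analyzed such a method under bounded noise. Their residual error is $O(d\Delta L/\mu)$ in the strongly convex case and of order $\sqrt\Delta$ in the smooth convex case (see Section~\ref{sec:def} for notation). The dichotomy of \cite{source} is proved to reach an error of order $LR\sqrt{\Delta\log(MR/\Delta)/\mu}$. Anikin et al.\ (2026) \cite{anikin} found sharp residual errors for a particular box-splitting scheme, under conditions such as diagonal dominance. The recent accelerated methods \cite{richtarik,focus} compare points in general position, and the noise bounds of \cite{vilensky,loginov} concern oracles that return values.

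One might expect the factor $L/\mu$ to be unavoidable. Take a quadratic in two variables whose valley runs along the diagonal. At a point of the valley with error $\Delta L/\mu$, no move along an axis gains more than $\Delta$, so the oracle may reject every such move. We show that the correct factor is nevertheless $\sqrt{L/\mu}$, and that the correct power of the noise for smooth convex functions is $\Delta^{2/3}$. The additional information comes from comparing points on opposite sides of the valley. It also suffices for nonsmooth functions, in every dimension.

Our upper and lower bounds agree in all parameters, including the dimension. We also determine, up to a logarithmic factor, what is gained by changing several coordinates at once.

\section{Definitions and designations}\label{sec:def}

Let $d\geq2$ and $\Pi=[0,R]^d$. We consider convex functions $f:\R^d\to\R$ that have a global minimizer in $\Pi$, from one of two classes:
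\begin{enumerate}
\item $\cL$: the function is $M$-Lipschitz in the Euclidean norm.
\item $\cS$: the gradient is $L$-Lipschitz and the function is $\mu$-strongly convex, where $\mu\geq0$. We write $\kappa=L/\mu$, with $\kappa=\infty$ if $\mu=0$.
\end{enumerate}
We call $f$ \emph{normalized} if $\min f=0$. A nonnegative function with an $L$-Lipschitz gradient on the whole space satisfies the standard inequalities
\begin{equation}\label{eq:smooth}
\|\nabla f(x)\|^2\leq 2Lf(x),\qquad f(y)\leq 2f(x)+L\|y-x\|^2 .
\end{equation}

Given two points $x,y$, the Order Oracle names one of them. We write $x\preceq y$ if it names $x$. The only guarantee is
$$x\preceq y\quad\Longrightarrow\quad f(x)\leq f(y)+\Delta ,$$
where $\Delta>0$. This is the oracle of \cite{source,lobanov}, with ties resolved arbitrarily. A \emph{$k$-pair} is a pair of points that differ in at most $k$ coordinates.

For either class, the \emph{attainable accuracy} $\cE_k$ is the infimum of all $\varepsilon$ with the following property: some method asks about finitely many $k$-pairs and returns $x$ with $f(x)-\min f\leq\varepsilon$, for every $f$ in the class and all valid answers. The method knows $\Delta$ and the parameters of the class.

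A family $f_1,\dots,f_N$ is \emph{$k$-compatible} if every $k$-pair has an answer that is valid for all its members. That is, for every $k$-pair $x,y$, the numbers $f_j(y)-f_j(x)$ are either all at least $-\Delta$ or all at most $\Delta$.

\section{Main results}

Define
\begin{equation}\label{eq:Phi}
\Phi(\delta)=
\begin{cases}
d^{3/4}\sqrt{MR\delta} &\text{for }\cL,\quad 0<\delta\leq MR/\sqrt d,\\[3pt]
d\,\min\bigl\{(LR^2\delta^2)^{1/3},\ \delta\sqrt\kappa\bigr\} &\text{for }\cS,\quad 0<\delta\leq LR^2.
\end{cases}
\end{equation}
Whenever we write $\Phi(\delta)$, we assume that $\delta$ lies in the stated range. We prove that, for $1\leq k\leq d/2$ and absolute constants $c_1,c_2>0$,
$$c_1\Phi(\Delta)\leq\cE_1\leq c_2\Phi(\Delta),\qquad
c_1\Phi(\Delta/k)\leq\cE_k\leq c_2(\log d)^{4/3}\,\Phi(\Delta/k).$$
For $\cS$ the lower bounds assume $\kappa\geq3$.

Section~\ref{sec:method} reduces the upper bounds to a question about compatible families: must their members have a common approximate minimizer? Section~\ref{sec:one} answers it for $k=1$ (Theorem~\ref{th:one}), and Section~\ref{sec:k} deduces the general case (Theorem~\ref{th:k}). The lower bound is in Section~\ref{sec:lower} (Theorem~\ref{th:lower}). Section~\ref{sec:square} gives a fast method on a square (Theorem~\ref{th:square}).

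The idea of the upper bound is simplest without noise. Suppose that $f$ and $g$ order every axis-parallel line in the same way. Then $f$ takes equal values at the two ends of each axis-parallel chord of a sublevel set of $g$. Hence $\nabla f$ integrates to zero over each such set, and has mean zero under the density proportional to $e^{-g/\eta}$. For small $\eta$ this density concentrates near the minimum of $g$, which forces $f$ to be nearly minimal there too. With noise, $\eta$ must be large enough to keep the chords long. Balancing these two requirements gives \eqref{eq:Phi}.

\section{Method of consistent functions}\label{sec:method}

\emph{Algorithm description}. Fix a compact convex set $X$, a number $\varepsilon$ and a finite list of $k$-pairs. Ask about every pair on the list. Consider all normalized functions of the class for which the answers are valid, and return a point of $X$ at which all of them are at most $\varepsilon$. This is the usual central algorithm of information-based complexity \cite{traub}. We need to know when such a point exists.

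\begin{lemma}\label{l:helly}
Suppose that every $k$-compatible family of $d+1$ normalized functions of the class has a point $x\in X$ with $\max_jf_j(x)\leq\varepsilon_0$. Then for every $\varepsilon>\varepsilon_0$ there is a list for which the method succeeds. In particular, $\cE_k\leq\varepsilon_0$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, the normalized functions of either class form a compact set under locally uniform convergence. Hence the set $K$ of $(d+1)$-tuples with $\min_X\max_jf_j\geq\varepsilon$ is compact. No tuple in $K$ is $k$-compatible. So each has a $k$-pair $x,y$ and indices $i,j$ with
$$f_i(x)-f_i(y)>\Delta,\qquad f_j(y)-f_j(x)>\Delta .$$
This condition is open, so finitely many pairs serve all of $K$. They form our list.

Whatever the answers are, no tuple of functions consistent with them lies in $K$. Thus any $d+1$ of the compact convex sets $\{x\in X:f(x)\leq\varepsilon\}$, with $f$ consistent, intersect. By Helly's theorem all of them do. The normalized objective is one of these functions. \qed
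\end{proof}

\section{Changing one coordinate}\label{sec:one}

In this section $f_1,\dots,f_N$ is a $1$-compatible family of convex functions on $\R^n$. We fix weights $\lambda_j\geq0$ with sum $1$ and put $g=\sum_j\lambda_jf_j$. Compatibility is used only through the next lemma. We write $D^\pm=\max\{\pm D,0\}$.

\begin{lemma}\label{l:pair}
Let $x,y$ be a $1$-pair and $D_j=f_j(y)-f_j(x)$. If $g(y)\geq g(x)$, then $\sum_j\lambda_jD_j^-\leq\Delta$. If $g(y)>g(x)+\Delta$, then $D_j\geq-\Delta$ for all $j$.
\end{lemma}

\begin{proof}
If all $D_j\geq-\Delta$, both claims hold. Otherwise all $D_j\leq\Delta$. Then $g(y)\leq g(x)+\Delta$, and $g(y)\geq g(x)$ implies $\sum_j\lambda_jD_j^-\leq\sum_j\lambda_jD_j^+\leq\Delta$. \qed
\end{proof}

For one function and no noise, the following estimate is the familiar bound $\E g\leq\min g+n\eta$ from simulated annealing \cite{kalai}. Here each function is compared with its own point $p_j$.

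\begin{lemma}\label{l:box}
Let $Q=\prod_{i=1}^n[0,R_i]$ with $0<R_i\leq R'$, and let $p_1,\dots,p_N\in Q$. Let $\E$ denote the mean under the probability density on $Q$ proportional to $w=e^{-g/\eta}$, where $\eta>0$. Then
\begin{equation}\label{eq:box}
\E g\leq\sum_j\lambda_jf_j(p_j)+n\eta+n\Delta+\frac{R'\Delta}{\eta}\,\E\|\nabla g\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
\quad
\begin{enumerate}
\item By convexity, for almost every $x$,
\begin{equation}\label{eq:V}
g(x)-\sum_j\lambda_jf_j(p_j)\leq\sum_{i=1}^nV_i(x),\qquad V_i(x)=\sum_j\lambda_j(x_i-p_{j,i})\,\partial_if_j(x).
\end{equation}
Fix $i$ and the other coordinates, and regard all functions as functions of $t=x_i\in[0,R_i]$. They are absolutely continuous.

\item Take a level $h$ above the minimum of $g$ on this segment, and let $[a,b]=\{t:g(t)\leq h\}$. We claim that
\begin{equation}\label{eq:chord}
\int_a^bV_i\,dt\leq\int_a^b(h-g)\,dt+R_i\Delta .
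\end{equation}
Reflecting the $i$-th coordinate changes neither side, so we may assume $g(a)\leq g(b)$. Put $D_j=f_j(b)-f_j(a)$. If $g(a)<g(b)$, then $g(a)<h$ and so $a=0$. In every case, therefore, $a\sum_j\lambda_jD_j=0$. It follows that
\begin{align*}
\int_a^bV_i\,dt&=\int_a^b(t-a)g'(t)\,dt+\sum_j\lambda_j(a-p_{j,i})D_j\\
&=\int_a^b\bigl(g(b)-g(t)\bigr)\,dt-\sum_j\lambda_jp_{j,i}D_j .
\end{align*}
Since $g(b)\leq h$ and $0\leq p_{j,i}\leq R_i$, Lemma~\ref{l:pair} gives \eqref{eq:chord}.

\item Multiply \eqref{eq:chord} by $\eta^{-1}e^{-h/\eta}$ and integrate over $h$. By Fubini's theorem,
$$\int_0^{R_i}V_iw\,dt\leq\eta\int_0^{R_i}w\,dt+R_i\Delta\max_tw(t).$$
Moreover, $\max w\leq R_i^{-1}\int w+\int|w'|$, and $|w'|=|g'|w/\eta$. Integrating over the other coordinates, we obtain $\E V_i\leq\eta+\Delta+(R'\Delta/\eta)\,\E|\partial_ig|$. Summing over $i$ in \eqref{eq:V} completes the proof. \qed
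\end{enumerate}
\end{proof}

In the strongly convex case we replace the box by the whole space. To keep the right dependence on the dimension, we need a mean-square bound on the average gradients.

\begin{lemma}\label{l:flux}
Let all $f_j$ be strongly convex with $L$-Lipschitz gradients, and let $\eta\geq7\Delta$. Let $\E$ denote the mean under the probability density on $\R^n$ proportional to $e^{-g/\eta}$. Then
$$\sum_j\lambda_j\|\E\nabla f_j\|^2\leq 49\,nL\Delta^2/\eta .$$
\end{lemma}

\begin{proof}
Restrict the functions to an axis-parallel line with coordinate $t$. Subtract from $g$ and from each $f_j$ its own minimum on this line. Differences of values do not change, so Lemma~\ref{l:pair} still applies. Put
$$Y_j=\int f_j'\,e^{-g/\eta}\,dt,\qquad Z=\int e^{-g/\eta}\,dt .$$
It suffices to prove
\begin{equation}\label{eq:line}
\sum_j\lambda_j(Y_j/Z)^2\leq49L\Delta^2/\eta .
\end{equation}
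Indeed, $\E\,\partial_if_j$ is an average of $Y_j/Z$ over the lines in direction $i$, with weights independent of $j$. Jensen's inequality and summation over $i$ then give the lemma.
\begin{enumerate}
\item For $h\geq0$ let $[a(h),b(h)]=\{g\leq h\}$, and let $d\nu=\eta^{-1}e^{-h/\eta}dh$ on $[0,\infty)$. By Fubini's theorem,
\begin{equation}\label{eq:Y}
Y_j=\int\bigl(f_j(b(h))-f_j(a(h))\bigr)\,d\nu .
\end{equation}
As $g(a(h))=g(b(h))$, Lemma~\ref{l:pair} applies in both directions. Hence
\begin{equation}\label{eq:L1}
\sum_j\lambda_j|Y_j|\leq2\Delta .
\end{equation}

\item Let $m$ minimize $g$ on the line and put $\ell=b(\eta)-a(\eta)$. Then $Z\geq\ell/e$. From $g(t)\leq L(t-m)^2/2$ we get $L\ell^2\geq8\eta$. The length $b(h)-a(h)$ is concave in $h$ and vanishes at $0$, so it is at most $\ell\max\{1,h/\eta\}$.

\item Fix $j$. There is a point $z$ with $g(z)\leq\Delta$ and $f_j(z)\leq\Delta$. Indeed, either the minimizer of $f_j$ is such a point, or $g$ exceeds $\Delta$ there and Lemma~\ref{l:pair} gives $f_j(m)\leq\Delta$. Both $z$ and $a(h)$ lie in $\{g\leq\max(h,\eta)\}$. So by \eqref{eq:smooth},
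$$f_j(a(h))\leq2\Delta+L\ell^2\max\{1,h/\eta\}^2 .$$
Since $\int\max\{1,h/\eta\}^2d\nu=1+4/e<2.5$, we obtain
$$I:=\int f_j(a(h))\,d\nu\leq2\Delta+2.5L\ell^2 .$$

\item Lemma~\ref{l:pair} and continuity give $f_j(b(h))\leq f_j(a(h+\Delta))+\Delta$. Since $f_j\geq0$, a shift of the variable gives $\int f_j(a(h+\Delta))\,d\nu\leq e^{\Delta/\eta}I$. Now \eqref{eq:Y}, $\eta\geq7\Delta$ and $L\ell^2\geq8\eta$ imply
$$Y_j\leq\Delta+(e^{\Delta/\eta}-1)I\leq\Delta+\frac{1.1\Delta}{\eta}\,(2\Delta+2.5L\ell^2)\leq\frac{3\Delta L\ell^2}{\eta}.$$
By symmetry the same bound holds for $-Y_j$. Together with \eqref{eq:L1}, this gives $\sum_j\lambda_jY_j^2\leq6L\Delta^2\ell^2/\eta\leq6e^2L\Delta^2Z^2/\eta$. As $6e^2<49$, \eqref{eq:line} follows. \qed
\end{enumerate}
\end{proof}

We can now produce a common approximate minimizer.

\begin{lemma}\label{l:common}
Let $Q$ be as in Lemma~\ref{l:box}. Suppose that $f_j\geq0$ and that $f_j(p_j)\leq\varepsilon$ for some points $p_j\in Q$. Then there is a point $x$ at which every $f_j$ is at most
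\begin{enumerate}
\item[(a)] $\varepsilon+3n^{3/4}\sqrt{MR'\Delta}$, if the $f_j$ are $M$-Lipschitz;
\item[(b)] $\bigl(1-\frac1{2T}\bigr)^{-1}\bigl(\varepsilon+3n(TLR'^2\Delta^2)^{1/3}\bigr)$, if the gradients are $L$-Lipschitz, $\Delta\leq LR'^2$, and $T\geq1$ is arbitrary;
\item[(c)] $\varepsilon+28n\Delta\sqrt\kappa$, if the gradients are $L$-Lipschitz and the $f_j$ are $\mu$-strongly convex with $\mu>0$.
\end{enumerate}
In cases (a) and (b) one can take $x\in Q$.
\end{lemma}

\begin{proof}
By the minimax theorem, $\min_x\max_jf_j=\max_\lambda\min_xg$. Here $x$ ranges over $Q$ in cases (a) and (b), and over $\R^n$ in case (c). So it suffices to bound $\min g$ for arbitrary weights.

(a) If $\Delta\geq MR'/\sqrt n$, any point of $Q$ will do, because $f_j\leq\varepsilon+MR'\sqrt n$ on $Q$. Otherwise take $\eta=(MR'\Delta/\sqrt n)^{1/2}\geq\Delta$. Since $\|\nabla g\|_1\leq\sqrt nM$, inequality \eqref{eq:box} gives $\E g\leq\varepsilon+3n\eta$.

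(b) Take $\eta=(TLR'^2\Delta^2)^{1/3}\geq\Delta$ and put $G=\E g$. By \eqref{eq:smooth}, $\E\|\nabla g\|_1\leq\sqrt{2nLG}$. The last term of \eqref{eq:box} is therefore at most $\sqrt{2n\eta G/T}\leq n\eta+G/(2T)$. Hence $G\leq\varepsilon+3n\eta+G/(2T)$.

(c) Subtracting the minima, which are at most $\varepsilon$, we may assume that $f_j$ has minimum $0$, attained at $x_j^*$. Let $\hat x$ minimize $g$ and put $G=g(\hat x)$. Strong convexity gives $\sum_j\lambda_j\|\hat x-x_j^*\|^2\leq2G/\mu$. Use the density of Lemma~\ref{l:flux} with $\eta=7\Delta\sqrt\kappa$. Integration by parts gives $\E\langle\nabla g,x-\hat x\rangle=n\eta$. By convexity and the Cauchy--Schwarz inequality,
\begin{align*}
G\leq\E g&\leq\sum_j\lambda_j\E\langle\nabla f_j,x-x_j^*\rangle
=n\eta+\sum_j\lambda_j\langle\E\nabla f_j,\hat x-x_j^*\rangle\\
&\leq n\eta+\sqrt{\frac{49nL\Delta^2}{\eta}\cdot\frac{2G}{\mu}}
=n\eta+\sqrt{2n\eta G}\leq2n\eta+\frac G2 .
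\end{align*}
Thus $G\leq4n\eta=28n\Delta\sqrt\kappa$. \qed
\end{proof}

\begin{theorem}\label{th:one}
For both classes, $\cE_1\leq28\,\Phi(\Delta)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:common} to a $1$-compatible family of normalized functions, with $n=d$, $Q=\Pi$, $R'=R$, $\varepsilon=0$ and $T=1$. The three bounds become
$$3d^{3/4}\sqrt{MR\Delta},\qquad 6d(LR^2\Delta^2)^{1/3},\qquad 28d\Delta\sqrt\kappa .$$
Let $\varepsilon_0$ be the smallest one that applies, and use Lemma~\ref{l:helly}. In the first two cases take $X=\Pi$. In the third let $X$ consist of the points within $\sqrt{2\varepsilon_0/\mu}$ of $\Pi$. It contains $x$ by strong convexity. \qed
\end{proof}

\section{Changing several coordinates}\label{sec:k}

Any two points are opposite corners of a box of dimension at most $\lceil d/k\rceil$ in which every $1$-pair is a $k$-pair of the original space. This lets us merge approximate minimizers two at a time.

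\begin{theorem}\label{th:k}
Let $1\leq k\leq d$ and $T=\lceil\log_2(d+1)\rceil$. For both classes,
$$\cE_k\leq56\,T^{4/3}\,\Phi(\Delta/k).$$
\end{theorem}

\begin{proof}
Take a $k$-compatible family of $d+1$ normalized functions, and put $\delta=\Delta/k$.
\begin{enumerate}
\item Suppose that one subfamily is at most $\varepsilon$ at a point $q$, and another is at most $\varepsilon$ at $q'$. If $q=q'$, this point serves their union. Otherwise split the coordinates into $\lceil d/k\rceil$ groups of size at most $k$. Let $v_1,\dots,v_n$ be the nonzero projections of $q'-q$ onto these groups, so that $n\leq2d/k$. The map
$$y\longmapsto q+\sum_{i=1}^ny_i\frac{v_i}{\|v_i\|}$$
embeds $\R^n$ isometrically and sends $1$-pairs to $k$-pairs. The restrictions of our functions are therefore $1$-compatible and nonnegative, with the same constants $M,L,\mu$. The points $q,q'$ correspond to opposite corners of $Q=\prod_i[0,\|v_i\|]$. Thus Lemma~\ref{l:common} gives one point for the union of the two subfamilies.

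\item If $q,q'\in\Pi$, the image of $Q$ lies in $\Pi$ and we may take $R'=R\sqrt k$. So in cases (a) and (b) the new point again lies in $\Pi$. The condition $\Delta\leq LR'^2$ is exactly $\delta\leq LR^2$. In case (c) the size of $Q$ plays no role.

\item Start from the individual minimizers in $\Pi$, with $\varepsilon=0$, and merge along a binary tree of depth $T$. Use the same case of Lemma~\ref{l:common} throughout. Since $(1-\frac1{2T})^{-T}\leq2$, we reach a point where the whole family is at most
$$6T\,d^{3/4}\sqrt{MR\delta},\qquad 12T^{4/3}d\,(LR^2\delta^2)^{1/3},\qquad\text{or}\qquad 56T\,d\,\delta\sqrt\kappa ,$$
respectively. Lemma~\ref{l:helly} applies as in Theorem~\ref{th:one}. \qed
\end{enumerate}
\end{proof}

\section{Lower bound}\label{sec:lower}

We take a valley along the diagonal of the cube and tilt its floor in one of two directions. The noise hides the tilt as long as changing $k$ coordinates cannot move a point far along the valley. If position along the valley were measured by the mean of the coordinates, a few large changes would move it too much, and we would lose a factor $\sqrt{d/k}$ in the noise. Following the idea of bounded influence from robust statistics \cite{huber}, we use a circular mean instead.

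\begin{theorem}\label{th:lower}
Let $1\leq k\leq d/2$, and for the class $\cS$ let $\kappa\geq3$. For both classes,
$$\cE_k\geq10^{-6}\,\Phi(\Delta/k).$$
The same bound holds for the expected error of randomized methods, even if they are given the answers to all $k$-pairs.
\end{theorem}

\begin{proof}
Put $\delta=\Delta/k$ and $c=1/100$. The construction has parameters $a>0$ and $0<r\leq H\leq R\sqrt d/2$, chosen in step 5. Write $\rho=r/H\leq1$.
\begin{enumerate}
\item \emph{The circular mean.} Let $o$ be the center of $\Pi$ and $w=(1,\dots,1)/\sqrt d$. Write $x-o=r(\sigma w+v)$ with $v\perp w$, and put $z=z(x)=(\rho\sigma,v)\in\R\times w^\perp$. The linear part of $x\mapsto z$ has singular values $1/H$ and $1/r$. For $\|v\|\leq1$ define
$$A(v)=\frac1d\sum_{j=1}^d\exp\bigl(\mathrm i\sqrt d\,v_j\bigr),\qquad\theta=\sigma+\arg A(v).$$
We have $|A|\leq1$ and $\operatorname{Re}A\geq1-\|v\|^2/2\geq1/2$. So $\arg A$ is smooth and $|\arg A|\leq\pi/3$. The first and second derivatives of $A$ along any unit vector have modulus at most $1$. Those of $\arg A=\operatorname{Im}\log A$ are therefore at most $2$ and $6$ in modulus. Thus $U=\rho\theta$, as a function of $z$ in the unit ball, satisfies
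$$|U|\leq3,\qquad\|\nabla U\|\leq3,\qquad\|\nabla^2U\|\leq6 .$$

\item \emph{The two functions.} Let $f_\pm(x)=aF_\pm(z(x))$, where
$$F_\pm(z)=\tfrac12\|z\|^2\pm c\,U(z)\,(1-\|z\|^2)^2\qquad\text{for }\|z\|\leq1 .$$
For $\|z\|>1$ put $F_\pm=\|z\|^2/2$ for the class $\cS$, and $F_\pm=\|z\|-1/2$ for the class $\cL$. These functions are continuously differentiable.

In the ball, $(1-\|z\|^2)^2$, its gradient and its Hessian have norms at most $1$, $2$ and $8$. So the Hessian of the perturbation has norm at most $c\,(6+12+24)<1/2$, and the Hessian of $F_\pm$ has eigenvalues in $[1/2,3/2]$. For $\cS$, it follows that $f_\pm$ is $a/(2H^2)$-strongly convex and its gradient is $3a/(2r^2)$-Lipschitz. For $\cL$, the function $F_\pm$ is convex and grows with slope $1$ at infinity, so $f_\pm$ is $(a/r)$-Lipschitz.

\item \emph{No point is good for both.} At $z=(\mp c,0)$ we have $F_\pm=c^2/2-c^2(1-c^2)^2\leq-c^2/3$. On the other hand, $F_++F_-\geq0$ everywhere. Hence, for every $x$,
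\begin{equation}\label{eq:sep}
\tfrac12\bigl(f_+(x)-\min f_+\bigr)+\tfrac12\bigl(f_-(x)-\min f_-\bigr)\geq ac^2/3 .
\end{equation}
The minimum of $F_\pm$ is negative, so it is attained inside the ball, at a unique point. As $f_\pm$ is invariant under permutations of the coordinates, that point has $v=0$. It lies in $\Pi$ because $H\leq R\sqrt d/2$.

\item \emph{One oracle serves both.} Let the oracle always name the point with the smaller $\|z\|$, with a fixed rule for ties. Take a $k$-pair $x,x'$ with $\|z\|\leq\|z'\|$. For fixed $|U|\leq3$, the function $s\mapsto s/2\pm cU(1-s)^2$ increases on $[0,1]$ up to the value $1/2$. So if $\|z'\|\geq1$, then $F_\pm(z)\leq F_\pm(z')$. If both points are in the ball, the same monotonicity gives
\begin{equation}\label{eq:tilt}
F_\pm(z)\leq F_\pm(z')+c\rho\,|\theta-\theta'| .
\end{equation}

We estimate $|\theta-\theta'|$. The vector $x-x'$ has at most $k\leq d/2$ nonzero entries. By the Cauchy--Schwarz inequality,
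\begin{equation}\label{eq:sparse}
(\sigma-\sigma')^2\leq\frac kd\Bigl((\sigma-\sigma')^2+\|v-v'\|^2\Bigr).
\end{equation}
Thus $|\sigma-\sigma'|\leq\|v-v'\|\leq2$, and $|\theta-\theta'|/2\leq1+\pi/3<2\pi/3$. Next,
$$|A(v)|\,e^{\mathrm i\theta}=\frac1d\sum_{j=1}^d\exp\bigl(\mathrm i\sqrt d\,(x_j-o_j)/r\bigr).$$
At most $k$ terms change when $x$ is replaced by $x'$, so this number moves by at most $2k/d$. Its modulus is at least $1/2$ at both points, whence $|\sin\frac{\theta-\theta'}2|\leq2k/d$. Since $\sin s\geq0.4s$ on $[0,2\pi/3]$, we conclude that $|\theta-\theta'|\leq10k/d$.

By \eqref{eq:tilt}, $f_\pm(x)\leq f_\pm(x')+a\rho k/(10d)$. The oracle is therefore valid for both functions whenever $a\rho\leq d\delta$.

\item \emph{Parameters.} For $\cL$ take
$$a=\Phi(\delta)/2,\qquad r=a/M,\qquad H=R\sqrt d/2 .$$
Then $r\leq H$ because $\delta\leq MR/\sqrt d$, and $a\rho=d\delta/2$. For $\cS$ take
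$$a=\Phi(\delta)/6,\qquad r=\sqrt{3a/(2L)},\qquad H=\min\bigl\{R\sqrt d/2,\ \sqrt{a/(2\mu)}\bigr\}.$$
Then $r\leq H$ because $\delta\leq LR^2$ and $\kappa\geq3$. Also
$$a\rho=\max\Bigl\{\sqrt{6a^3/(dLR^2)},\ a\sqrt{3/\kappa}\Bigr\}\leq d\delta .$$
By steps 2 and 3, both functions belong to the class. By step 4, the output of any method has the same distribution for both. The theorem follows from \eqref{eq:sep}. \qed
\end{enumerate}
\end{proof}

\begin{remark}\label{r:all}
For any $k\leq d-1$, inequality \eqref{eq:sparse} still gives $|\sigma-\sigma'|\leq2\sqrt d$, and so $|\theta-\theta'|\leq4\sqrt d$. The proof then works with $\delta=\Delta/d^{3/2}$. Since also $\cE_k\leq\cE_1$, in fixed dimension all of $\cE_1,\dots,\cE_{d-1}$ have order $\Phi(\Delta)$. In contrast, $\cE_d\leq2\Delta$ by \cite{ajtai}.
\end{remark}

\section{Method for reaching the attainable accuracy on a square}\label{sec:square}

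Lemma~\ref{l:helly} does not bound the number of comparisons. For smooth functions of two variables, few are needed. Let $d=2$, $f\in\cS$ and $\Delta\leq LR^2$. Put
$$\varepsilon_0=\min\{(LR^2\Delta^2)^{1/3},\Delta\sqrt\kappa\},\qquad r=\sqrt{\varepsilon_0/L},\qquad\tau=\Delta/(3LR).$$
Note that $\Delta\leq\varepsilon_0$ and $r\leq R$.

\medskip\noindent
\emph{Algorithm description}. We use bisection on a segment $[0,\ell]$ with a yes-or-no test. If $\ell=0$ or the test succeeds at $\ell$, return $\ell$. Otherwise start with $[0,\ell]$ and repeatedly test the midpoint, keeping the right half after a success and the left half after a failure. When the length is at most $\tau$, return the left end.

The procedure $Pair(c)$ runs bisection in $y\in[0,R-r]$ with the test $(c,y+r)\preceq(c,y)$. It returns $B=(c,y)$ and $C=(c,y+r)$.

For a point $P$ and a sign $s$, the procedure $Reach(P,s)$ runs bisection in $t$ with the test $P+(st,0)\preceq P$. Here $t$ ranges from $0$ to the distance from $P$ to the side of $\Pi$ in direction $s$. It measures how far the sublevel set through $P$ extends in that direction.

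\begin{algorithm}[H]
\caption{Dichotomy with probes at distance $r$}\label{alg}
\begin{algorithmic}[1]
\STATE $a\gets0$, $b\gets R$
\WHILE{$b-a>r$}
\STATE $c\gets(a+b)/2$, \ $(B,C)\gets Pair(c)$
\STATE $t_+\gets\max\{Reach(B,+),Reach(C,+)\}$
\STATE $t_-\gets\max\{Reach(B,-),Reach(C,-)\}$
\STATE \textbf{if} $t_+\geq t_-$ \textbf{then} $a\gets c$ \textbf{else} $b\gets c$
\ENDWHILE
\STATE $(B,C)\gets Pair(a)$, \ $answer\gets B$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:square}
Algorithm~\ref{alg} asks about $O(\log^2(2LR^2/\Delta))$ pairs, all of them $1$-pairs in $\Pi$. Its answer has error $O(\varepsilon_0)=O(\Phi(\Delta))$. The implied constants are absolute.
\end{theorem}

\begin{proof}
There are at most $5\lceil\log_2(R/r)\rceil+1$ bisections, each with $O(\log(R/\tau))$ tests, which gives the count. Normalize $f$ and fix a minimizer $p\in\Pi$. Call a point of $\Pi$ \emph{good} if its value is $O(\varepsilon_0)$. The two rules in step 1 are applied a bounded number of times in succession, so the constants stay absolute.
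\begin{enumerate}
\item By \eqref{eq:smooth}, a point of $\Pi$ within $2r$ of a good point is good. Next, if $q$ is good and $x\in\Pi$ satisfies
\begin{equation}\label{eq:good}
f(x)\leq f(q)+2\Delta+4\Delta\|x-q\|/r,
\end{equation}
then $x$ is good. Indeed, if $\varepsilon_0=(LR^2\Delta^2)^{1/3}$, then $\Delta R/r=\varepsilon_0$. Otherwise $\Delta/r=\sqrt{\mu\varepsilon_0}$ and $\|x-q\|\leq\sqrt{2f(x)/\mu}+\sqrt{2f(q)/\mu}$. This gives $f(x)\leq O(\varepsilon_0)+4\sqrt{2\varepsilon_0f(x)}$, and so $f(x)=O(\varepsilon_0)$.

\item A move of length $\tau$ within $\Pi$ changes $f$ by at most $\Delta/2$. Hence the output of $Pair$ satisfies
\begin{equation}\label{eq:BC}
\begin{aligned}
f(C)&\geq f(B)-2\Delta&&\text{unless $C$ is on the top side of }\Pi,\\
f(B)&\geq f(C)-2\Delta&&\text{unless $B$ is on the bottom side of }\Pi.
\end{aligned}
\end{equation}
Let $t=Reach(P,s)$ and $\varphi(u)=f(P+(su,0))-f(P)$. Then
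\begin{equation}\label{eq:reach}
\varphi(t)\leq\Delta,\qquad\varphi(u)\geq-2\Delta\quad\text{for all $u>t$ in the range of the search}.
\end{equation}
The first inequality is immediate. For the second, a failed test at $h$ gives $\varphi(h)\geq-\Delta$, so $\varphi\geq-2\Delta$ on $[h,2h]$ by convexity. The failed test points start at the end of the range, and each is at least half of the previous one. The last is within $\tau$ of $t$, which covers the remaining gap.

\item We show that if an iteration has $t:=t_+\geq t_-$ although $p_1<c$, then $B$ and $C$ are good. Let $P\in\{B,C\}$ attain $t_+$. By \eqref{eq:reach}, $f\geq f(P)-2\Delta$ at distances greater than $t$ to the left of $P$. At smaller distances the same follows from convexity and $f(P+(t,0))\leq f(P)+\Delta$. So this bound holds on the whole part of $\Pi$ directly to the left of $P$.

If $|p_2-P_2|\leq2r$, then $(p_1,P_2)$ is good, and $P$ is good by \eqref{eq:good}. Otherwise, reflecting vertically if necessary, assume that $p$ lies above both $B$ and $C$. Move the origin to $B$, so that $p=(-\alpha,\beta)$ with $\alpha>0$ and $\beta>2r$. By \eqref{eq:BC}, $f(C)\geq f(B)-2\Delta$. There are two cases.
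\begin{enumerate}
\item $P=C$, or $\alpha r>t(\beta-r)$. The point $q=(-\alpha,\beta-r)$ is good. The segment from $B$ to $q$ crosses the horizontal line through $C$ at the fraction $\gamma=r/(\beta-r)$ of its length. At the crossing, $f\geq f(C)-2\Delta\geq f(B)-4\Delta$: this follows from the bound above if $P=C$, and from \eqref{eq:reach} otherwise. Convexity gives $f(B)\leq f(q)+4\Delta/\gamma$, which implies \eqref{eq:good} for $x=B$.
\item $P=B$ and $\alpha r\leq t(\beta-r)$. The segment from $(t,0)$ to $p$ crosses the vertical axis at the fraction $\gamma=t/(t+\alpha)\geq r/\beta$, at height $\gamma\beta\geq r$. By convexity along the axis and along this segment,
$$f(B)-2\Delta\gamma\beta/r\leq f(0,\gamma\beta)\leq(1-\gamma)(f(B)+\Delta).$$
Hence $f(B)\leq3\Delta\beta/r$, which implies \eqref{eq:good} with $x=B$ and $q=p$.
\end{enumerate}
Thus one of $B,C$ is good, and then so is the other. The case $t_->t_+$, $p_1>c$ is symmetric.

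\item When the loop ends, the vertical line $x_1=a$ contains a good point $q$. If $a\leq p_1\leq b$, take $q=(a,p_2)$. If $p_1<a$, apply step 3 to the last iteration that changed $a$. If $p_1>b$, apply it to the last iteration that changed $b$, and shift the point by $b-a\leq r$.

Consider the final pair $B,C$. If $q$ lies between them, $B$ is good. If $q$ lies above $C$, then \eqref{eq:BC} and convexity give $f(B)\leq f(q)+2\Delta\|q-B\|/r$, so $B$ is good by \eqref{eq:good}. If $q$ lies below $B$, the same argument shows that $C$ is good, and then so is $B$. \qed
\end{enumerate}
\end{proof}

For functions whose global minimizer lies in the square, this replaces the accuracy threshold $LR\sqrt{\Delta\log(MR/\Delta)/\mu}$ of \cite[Theorem 3]{source} by $O(\varepsilon_0)$, which is at most $O(\Delta\sqrt{L/\mu})$. The number of comparisons is still a squared logarithm. By Theorem~\ref{th:lower}, for $\kappa\geq3$ no number of such comparisons improves this accuracy by more than a constant factor.

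\section{Conclusion}

We determined, up to absolute constants, the accuracy that a noisy Order Oracle allows when one variable is changed at a time. The error scales as $\Delta^{1/2}$ for Lipschitz functions, as $\Delta^{2/3}$ for smooth functions, and as $\Delta\sqrt{L/\mu}$ for smooth strongly convex functions. Changing $k\leq d/2$ variables is equivalent to dividing the noise by $k$, up to a logarithmic factor. The exponents stay the same as long as every comparison keeps even one variable fixed (Remark~\ref{r:all}).

Two questions remain open. We do not know whether the factor $(\log d)^{4/3}$ in Theorem~\ref{th:k} is necessary. We also do not know whether, in high dimension, the attainable accuracy can be reached with polynomially many comparisons, as the weaker accuracy of coordinate descent can.

\end{document}
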